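# An Isoperimetric Threshold for Stable Sparse Recovery in Few-View Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many parallel-beam views $\ell_1$-minimization needs in order to recover a random sparse nonnegative image stably. The image has $n=N^2$ pixels, about $s$ of which are occupied, independently and according to a given spatial density. The projection matrix is a deterministic 0/1 matrix with sufficiently narrow detector bins and $L$ well-spread views, where $\log N\ll L=N^{o(1)}$. If every region of the plane is crossed by at least $(2+\varepsilon)\log N$ rays per expected nonzero pixel, then recovery is exact and stable with high probability. If some region is crossed by at most $(2-\varepsilon)\log N$ rays per expected nonzero pixel, then stability fails. For equiangular views of a uniformly filled disc, this gives the Gaussian count of $2s\log(n/s)$ rays. A square needs at least 6% more, and a clustered image can need arbitrarily many times more. Above the threshold, the Randomized Block Sparse Kaczmarz method with a large enough shrinkage parameter converges to the true image.

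*Key Words:* limited-data tomography, compressed sensing, phase transition, Favard length, matrix scaling, sparse Kaczmarz solver.

*Mathematics Subject Classification:* Primary 94A12, 44A12; Secondary 60D05, 65F22, 90C25.

## 1 Introduction

**Overview.** Let $A\in\mathbb R^{m\times n}$ be a tomographic projection matrix with few views, and let $b=A\hat x$ be the data of a sparse image $\hat x\ge0$. We ask when $\hat x$ can be reconstructed from

$$\min_x\|x\|_1\quad\text{s.t.}\quad Ax=b,\tag{1}$$

or from

$$\min_x f(x)\quad\text{s.t.}\quad Ax=b,\qquad f(x)=\lambda\|x\|_1+\tfrac12\|x\|^2.\tag{2}$$

Petra [19] identified the Sparse Kaczmarz method of [16] with coordinate descent on the dual of (2), and used it to reconstruct a binary image from 18 projections. Linear convergence was proved later in [22]. These results give convergence to the solution of (2). They do not say how many projections make this solution equal to the image.

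For Gaussian matrices and $s\ll n$, the transition occurs at $m\sim2s\log(n/s)$, wherever the $s$ nonzeros lie [5]. Gaussian behaviour has since been established for several classes of structured matrices, for regularized least squares [6], first-order methods [9] and basis pursuit [21]. Tomographic matrices are of a different kind: neighbouring columns are strongly correlated, and the geometry treats different parts of the image differently.

For tomography, average-case sufficient conditions for special geometries were derived in [20], and bounds up to logarithmic factors for wavelet sparsity and random angles in [1]. The experiments in [11, 12] show sharp transitions. In [11] the transition nearly coincides with the Gaussian one for spikes spread uniformly over a disc, but not for structured images, and a proof of a transition for CT matrices is named as an open problem.

**Contribution and Organization.** We locate the transition for parallel-beam geometry with $\log N\ll L=N^{o(1)}$ views. The Gaussian count has to be met *in every region of the plane separately*. The critical number of views is therefore given by an isoperimetric constant, the largest ratio between the mass of a region and the mean length of its shadows. To our knowledge, no sharp threshold of this geometric kind was known. Above the threshold we prove exact and stable recovery. Below it we prove instability, in the spirit of the noise-sensitivity transition of [4]. We do not claim non-uniqueness for exact data there.

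Section 2 contains the model and the main theorem. Section 3 turns the isoperimetric condition into a scaling equation. Section 4 builds a dual certificate from its solution, and Section 5 proves the converse by a primal construction. Section 6 treats the Kaczmarz iteration and examples.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $x_J$ for a subvector, $x_\pm$ for positive and negative parts, and $1_J$ for an indicator. Lebesgue measure is $|\cdot|$. With $e_\theta=(\cos\theta,\sin\theta)$, the shadow of $\Omega\subset\mathbb R^2$ is $\Pi_\theta\Omega=\{\langle p,e_\theta\rangle:p\in\Omega\}$, and $\mathcal R\phi(\theta,t)$ is the integral of $\phi$ over the line $\langle p,e_\theta\rangle=t$. Limits refer to $N\to\infty$, and estimates are meant for large $N$. The abbreviation *whp* means with probability tending to one. Constants, including those in $O(\cdot)$, may depend on fixed parameters but not on $N$.

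## 2 A Threshold for Few-View Tomography

**Projections.** The pixels are the points $i\in\{1,\dots,N\}^2$. For a function $\phi$ on the plane we write $\phi_i=\phi(i/N)$. Fix a bin width $w>0$ and take angles $\theta_1,\dots,\theta_L\in[0,\pi)$. The *rays* of view $\ell$ are the nonempty sets

$$r=\{i:\ kw\le\langle i,e_{\theta_\ell}\rangle<(k+1)w\},\qquad k\in\mathbb Z.$$

We put $\theta_r=\theta_\ell$ and $t_r=kw/N$. Let $A_{ri}=1$ if $i\in r$, and $A_{ri}=0$ otherwise. This is the pixel-centre model of [8]. Each view partitions the pixels into $O(N)$ rays of size $O(N)$, so $m=O(LN)$.

**Images.** Let $g$ be a Riemann integrable probability density that vanishes outside $[0,1]^2$. The random set $S$ contains pixel $i$ with probability $\rho_i=sg_i/N^2$, independently for different pixels. We call its elements *particles*. The reconstruction does not use $g$.

**Assumption 2.1.**

(i) $L/\log N\to\infty$ and $\min_{\ell\ne\ell'}|\sin(\theta_\ell-\theta_{\ell'})|\ge N^{-o(1)}$. In particular $L=N^{o(1)}$.

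(ii) The empirical distribution of the angles converges weakly to an absolutely continuous probability measure $\omega$ on $[0,\pi]$.

(iii) $\sup_{\|v\|=1}\omega\{\theta:|\langle v,e_\theta\rangle|\le w\}<1/2$.

(iv) $\dfrac{LN}{2ws\log N}\to\Lambda\in(0,\infty)$.

Condition (iii) says that the detector separates neighbouring pixels. It holds for all small $w$, and for equiangular views it means $w<1/\sqrt2$. The number of particles on a ray is of order

$$\mu:=s/N\asymp L/\log N,\qquad \mu\to\infty,\qquad \mu=N^{o(1)}.$$

Also $\rho_i\le N^{-1+o(1)}$, $\log(n/s)\sim\log N$, and $|S|/s\to1$ in probability.

**The Isoperimetric Constant.** Define the Favard length and the constant $H$ by

$$\operatorname{Fav}(\Omega)=\int|\Pi_\theta\Omega|\,d\omega(\theta),\qquad H(g)=\sup_\Omega\frac{\int_\Omega g}{\operatorname{Fav}(\Omega)}.\tag{3}$$

Suprema over $\Omega$ are taken over nonempty bounded open sets. A regular region $\Omega$ of the image is crossed by about $LN\operatorname{Fav}(\Omega)/w$ rays and contains about $s\int_\Omega g$ particles. Thus $\Lambda>H(g)$ says that every region has more than $2\log N$ rays per particle, with a uniform margin.

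Integrating $|\Omega|\,|\sin(\theta-\theta')|\le|\Pi_\theta\Omega|\,|\Pi_{\theta'}\Omega|$ against $\omega\otimes\omega$ gives $|\Omega|^{1/2}\le C\operatorname{Fav}(\Omega)$. Hence $H(g)$ is finite, and

$$|H(g)-H(h)|\le C\|g-h\|_{L^2}.\tag{4}$$

**Theorem 2.2.** *Suppose that Assumption 2.1 holds.*

*(a) Let $\Lambda>H(g)$. There is a constant $C_*=C_*(g,\omega,w,\Lambda)\ge1$ such that whp, for all $\hat x\ge0$ supported in $S$ and all $x\in\mathbb R^n$,*

$$\|x-\hat x\|_1\le C_*\Big(\|x_-\|_1+\sqrt{s/L}\,\|A(x-\hat x)\|\Big).\tag{5}$$

*In particular, for $b=A\hat x$, the image $\hat x$ is the only nonnegative solution of $Ax=b$ and the only solution of (1).*

*(b) Let $\Lambda<H(g)$. Take any*

$$0<\Delta<\sup_\Omega\Big(\int_\Omega g-\Lambda\operatorname{Fav}(\Omega)\Big)$$

*and any sequence $K_N\to\infty$. Then whp there is an image $x\ge0$ with $x_i\le1/2$ at $\Delta s$ or more particles, and with*

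$$\|A(x-1_S)\|\le K_N\sqrt{LN}.\tag{6}$$

*In particular, for every fixed $C_*$, inequality (5) fails whp.*

The columns of $A/\sqrt L$ have unit length, so (5) has the usual scaling of a robust $\ell_1$ error bound [7]. Consider the binary image $1_S$. Above the threshold, a data error of $o(\sqrt\mu)$ per ray, in the root mean square sense, can displace only a vanishing fraction of its mass. Below the threshold, an error per ray that grows arbitrarily slowly can hide a fixed fraction of the particles.

## 3 Rays and a Scaling Equation

### 3.1 Overlaps, Ray Sums and Backprojections

Let $G=A^\top A/L$, so that $G_{ij}$ is the fraction of views in which $i$ and $j$ share a ray. Sharing a ray forces $|\langle i-j,e_\theta\rangle|<w$. This confines $\theta$ to an arc of length $O(1/\|i-j\|)$ modulo $\pi$. Since $\omega$ has no atoms, the convergence in (ii) is uniform over arcs. We obtain the following two facts.

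**(G1)** There is $\vartheta<1/2$ with $G_{ij}\le\vartheta$ for $i\neq j$. For each $\varepsilon>0$ there is $R$ with $G_{ij}\le\varepsilon$ whenever $\|i-j\|>R$.

**(G2)** There is $d=N^{o(1)}$, with $d\to\infty$, such that pixels at distance greater than $d$ share at most one ray. Rays of different views therefore have at most $N^{o(1)}$ pixels in common.

We call two pixels *near* if their distance is at most $d$, and *far* otherwise. The *star* of $i$ is the union of the rays through $i$. It has at most $N^{1+o(1)}$ pixels.

**Lemma 3.1.** *Let $\phi\ge0$ be continuous with compact support. There are $\varepsilon_\ell\ge0$ with $L^{-1}\sum_\ell\varepsilon_\ell\to0$ such that every ray $r$ of view $\ell$ satisfies*

$$\sum_{j\in r}\phi_j\le wN\big(\mathcal R\phi(\theta_r,t_r)+\varepsilon_\ell\big).$$

*Proof.* Extend the sum to all points of $\mathbb Z^2$ in the strip and divide it by $wN$. Let $\epsilon_N(\theta)$ be the supremum, over all strips with normal $e_\theta$, of its deviation from the line integral. These functions are uniformly bounded.

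Suppose $\theta^{(N)}\to\theta$ with $\cot\theta$ irrational. The strip meets lattice column $k$ in an interval of length $w/\sin\theta^{(N)}$ whose endpoint is a constant minus $k\cot\theta^{(N)}$. By Weyl's theorem, the discrepancy of $(k\cot\theta)_{k\le Q}$ modulo one tends to zero as $Q\to\infty$. For fixed $Q$ it is continuous in the angle. So any $Q$ consecutive columns contain $Qw/\sin\theta$ points of the strip, up to a relative error that vanishes as first $N\to\infty$ and then $Q\to\infty$.

After rescaling, these columns correspond to a segment of length $Q/(N\sin\theta^{(N)})$. Uniform continuity of $\phi$ gives $\epsilon_N(\theta^{(N)})\to0$. Finally, couple the empirical distributions of the angles so that they converge almost surely, and apply dominated convergence. □

**Lemma 3.2.** *Let $\phi$ be continuous on $[0,1]^2$ and let $\eta>0$. There is $\beta\in\mathbb R^m$ with entries $O(1/L)$ and $\max_i|(A^\top\beta)_i-\phi_i|\le\eta$.*

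*Proof.* By the Weierstrass theorem we may assume that $\phi$ is a polynomial, of degree $k$ say. Choose $k+1$ disjoint closed intervals in $(0,\pi)$ of positive $\omega$-measure. Given one angle from each, Vandermonde's determinant shows that $\phi(p)$ is a sum of $k+1$ univariate polynomials in the corresponding variables $\langle p,e_\theta\rangle$. By compactness, their coefficients can be bounded uniformly in the choice of angles.

The views contain at least $cL$ disjoint tuples of this kind, for some $c>0$. Average the representations over these tuples. Replacing $\langle i/N,e_{\theta_r}\rangle$ by $t_r$ causes an error $O(1/N)$. □

### 3.2 The Scaling Equation

The next proposition provides the weights of our certificate. Equation (7) has the form of the state evolution fixed point for spatially coupled Gaussian matrices [3]. It is also a continuous matrix scaling problem, and its link with (3) is analogous to the link between matrix scaling and Hall's marriage condition [15].

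**Proposition 3.3.** *Let $h\ge0$ be continuous on $\mathbb R^2$ and supported in a closed disc $D\supset[0,1]^2$. If $\Lambda'>H(h)$, there is a continuous function $\tau>0$ on $D$ with*

$$\Lambda'\tau(p)\int\frac{d\omega(\theta)}{1+\mathcal R(h\tau)(\theta,\langle p,e_\theta\rangle)}=1,\qquad p\in D.\tag{7}$$

*Proof.* For $\delta>0$ and bounded $\varphi\ge0$ put

$$\mathcal T_\delta\varphi(p)=\Big(\int\frac{d\omega(\theta)}{\delta+\mathcal R(h\varphi)(\theta,\langle p,e_\theta\rangle)}\Big)^{-1}.$$

This is a harmonic mean of affine functions of $\varphi$, so it is concave in $\varphi$.

Fix $M\in\mathbb N$. On $\{\phi\in C(D):\phi\le\log M\}$, the map $\phi\mapsto\log(1+\mathcal R(he^\phi))$ is Lipschitz in the supremum norm with constant $M\|\mathcal Rh\|_\infty/(1+M\|\mathcal Rh\|_\infty)<1$. The same then holds for $\phi\mapsto\log\min\{M,\mathcal T_1e^\phi/\Lambda'\}$. Hence there is a continuous $\tau_M>0$ with

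$$\tau_M=\min\{M,\ \mathcal T_1\tau_M/\Lambda'\}.$$

If $\max\tau_M<M$ for some $M$, we are done. Suppose not. Then $\varphi_M=\tau_M/M$ equals one at some point $p_M$ and satisfies $\Lambda'\varphi_M\le\mathcal T_{1/M}\varphi_M$.

*A nonzero limit.* Bounding the harmonic mean by the arithmetic mean and using polar coordinates, we get

$$\Lambda'\le\frac1M+\int(h\varphi_M)(p_M+p)\,k(p)\,dp.$$

Here $k(p)$ is the density of $\omega$ at the angle normal to $p$, divided by $\|p\|$. This kernel is locally integrable, and the functions $h\varphi_M$ are uniformly bounded and supported in $D$. It follows that $\liminf_M\int h\varphi_M>0$. Let $\varphi$ be a weak $L^2(D)$ limit of a subsequence. Then $E=\{h\varphi>0\}$ has positive measure.

For fixed $\delta$, consider the functions $0\le\phi\le1$ with $\Lambda'\phi\le\mathcal T_\delta\phi$ almost everywhere. They form a convex set, which is closed in $L^2$ by Fubini's theorem and dominated convergence. It contains $\varphi_M$ for $M\ge1/\delta$, so it contains $\varphi$. Therefore

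$$\iint\frac{\mathcal R(h\varphi)}{\delta+\mathcal R(h\varphi)}\,dt\,d\omega=\int\frac{h\varphi}{\mathcal T_\delta\varphi}\le\frac1{\Lambda'}\int_Eh.$$

Put $E_\theta=\{t:\mathcal R1_E(\theta,t)>0\}$. Letting $\delta\to0$ gives

$$\int|E_\theta|\,d\omega\le\frac1{\Lambda'}\int_Eh.\tag{8}$$

*The contradiction.* Let $F\subset E$ be a compact set of Lebesgue density points of $E$. Considering small squares aligned with $e_\theta$ shows that every point of $\Pi_\theta F$ is a density point of $E_\theta$. Hence $|\Pi_\theta F|\le|E_\theta|$. Apply (3) to shrinking open neighbourhoods of $F$ and use (8):

$$\int_Fh\le H(h)\operatorname{Fav}(F)\le\frac{H(h)}{\Lambda'}\int_Eh.$$

The left side can be made arbitrarily close to $\int_Eh>0$. This contradicts $H(h)<\Lambda'$. □

## 4 Dual Certificates above the Threshold

The certificate starts from a weighted backprojection of the particles. Near the threshold, this backprojection violates the required inequalities at many pixels. We show that only boundedly many of these lie on any star, so that they can be repaired one at a time.

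### 4.1 Defects and Local Corrections

In this subsection $X_j\in\{0,\pm1\}$ are independent with $\mathbb P(X_j\ne0)\le2\rho_j$, and $U=\{j:X_j\neq0\}$. Let $\Gamma$ be a deterministic matrix with $0\le\Gamma_{ij}\le CG_{ij}$. Put

$$\xi_i=\sum_{j\text{ far from }i}\Gamma_{ij}(X_j-\mathbb EX_j),$$

and suppose that, for a constant $\alpha>0$,

$$\max_i\operatorname{Var}\xi_i\le\frac{\alpha^2+o(1)}{2\log N}.\tag{9}$$

Fix $t>\alpha$, $\eta>0$ and $R\ge0$. A pixel $k$ is a *defect* if at least one of the following holds:

- (D1) $|\xi_k|>t$;
- (D2) $|\xi_k|>\eta$ and $\operatorname{dist}(k,U)\le R$;
- (D3) $k\in U$, and another point of $U$ lies within distance $2d$ of $k$.

**Lemma 4.1.** *For each fixed $R'\ge0$ there is a constant $K$ such that whp:*

*(a) $\max_i|\xi_i|\le2\alpha$;*

*(b) no pixel has three points of $U$ within distance $4d$;*

*(c) every star has at most $K$ defects within distance $R'$ of it.*

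*Proof.* By (G2), the summands of $\xi_i$ are $O(1/L)=o(1/\log N)$. Bernstein's inequality gives $\mathbb P(|\xi_i|>2\alpha)\le N^{-4+o(1)}$, which proves (a). The probability that (b) fails is at most $N^2(N^{-1+o(1)})^3$.

For (c), note that rays of the same view are equal or disjoint. Together with (G2), this gives

$$|\operatorname{Cov}(\xi_k,\xi_{k'})|\le\frac{C\mu}{NL^2}\sum_{r\ni k,\ r'\ni k'}|r\cap r'|\le\frac{CG_{kk'}}{\log N}+N^{-1+o(1)}.$$

Fix $\alpha'\in(\alpha,t)$. Put $c=\min\{t^2/\alpha'^2-1,\ \eta^2/\alpha'^2\}>0$ and fix an integer $J>2/c$. By (G1) there is a constant $R_J>2R$ with the following property. If $k_1,\dots,k_J$ are pairwise more than $R_J$ apart, then every signed sum $\sum_a\pm\xi_{k_a}$ has variance at most $J\alpha'^2/(2\log N)$. Applying Bernstein's inequality to these $2^J$ sums gives, for fixed $u>0$,

$$\mathbb P\big(|\xi_{k_a}|>u-o(1)\text{ for all }a\big)\le N^{-Ju^2/\alpha'^2+o(1)}.\tag{10}$$

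So all $J$ pixels satisfy (D1) with probability at most $N^{-J(1+c)+o(1)}$.

The same bound holds for (D2). There are $O(1)$ choices of pixels $j_a$ within distance $R$ of the $k_a$. These pixels are distinct, and all lie in $U$ with probability at most $N^{-J+o(1)}$. Delete the variables $X_{j_a}$ from the sums $\xi_{k_1},\dots,\xi_{k_J}$. This changes each sum by $O(1/L)$ and does not increase the variance of any signed sum. The remaining sums are independent of the deleted variables and obey (10) with $u=\eta$.

There are $N^2$ stars, and the $R'$-neighbourhood of each has at most $N^{1+o(1)}$ pixels. Since $Jc>2$, whp none of these neighbourhoods contains $J$ separated defects of type (D1), or $J$ of type (D2). Each then contains at most $J(2R_J+1)^2$ defects of either type.

Finally, when (b) holds, the pairs occurring in (D3) are disjoint. The probability that a given neighbourhood meets three disjoint pairs is at most $(N^{1+o(1)}N^{-2+o(1)})^3$. A union bound over the stars completes the proof. □

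**Local Corrections.** Assume the conclusions of Lemma 4.1. For a pixel $k$, consider the rays through $k$ that contain no point of $U\setminus\{k\}$ near $k$. By (b) and (G1), there are at least $(1-2\vartheta)L$ of them. Let $y^k$ be the uniform probability vector on these rays, and let $z^k=A^\top y^k$. Then

$$z^k_k=1,\qquad0\le z^k_i\le CG_{ik}\ \text{ for all }i,\qquad z^k_i\le C/L\ \text{ for }i\in U\setminus\{k\}.\tag{11}$$

Suppose that a set $B$ has $O(1)$ points on each star, and that we add $\sum_{k\in B}\gamma_ky^k$ to a vector $y$, with bounded coefficients $\gamma_k$. This has the following effects on $y$ and on $z=A^\top y$.

**(C1)** Each entry of $y$ changes by $O(1/L)$, and each entry of $z$ by $O(1)$.

**(C2)** For $i\in U$, the entry $z_i$ changes by $\gamma_i1_{\{i\in B\}}+O(1/L)$.

**(C3)** If $B\subset U$, any entry $z_i$ changes by at most $C\max_{k\in B}|\gamma_k|G_{ik}+O(1/L)$, where $C$ depends only on $\vartheta$. This is because at most two points of $B$ are near $i$.

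**Norms.** A vector in $\mathbb R^m$ with entries $O(1/L)$ has norm $O(\sqrt{N/L})=o(\sqrt{s/L})$.

For bounded deterministic $a_j$, the sums $Y_r=\sum_{j\in r}a_j(X_j-\mathbb EX_j)$ satisfy $\mathbb EY_r^2\le C\mu$ and $\mathbb EY_r^4\le C\mu^2$. They are independent within a view. By Chebyshev's inequality, their squares sum to $O(s)$ in a given view with probability $1-O(1/N)$. Hence whp

$$\|Y/L\|\le C\sqrt{s/L}.\tag{12}$$

### 4.2 A Null Space Inequality

Write $\|u\|_A=\sqrt{s/L}\,\|Au\|$. Our certificate will be inexact on $S$, so we need to control $u_S$ by the remaining entries of $u$; compare [7, Ch. 4]. We do this by interpolating *random* signs only, and then applying the contraction principle. That principle plays a similar role in the sampling of subspaces of $L_1$ [23].

**Proposition 4.2.** *For every $\Lambda\in(0,\infty)$ there is a constant $K_1$ such that whp*

$$\|u\|_1\le K_1\big(\|u_{S^c}\|_1+\|u\|_A\big)\qquad\text{for all }u\in\mathbb R^n.$$

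*Proof.* Let $X_j=\pm1$ with probability $\rho_j$ each, and $X_j=0$ otherwise. We realize $S$ as $\{j:X_j=1\}$. Take $\Gamma=G$. Then (9) holds for some $\alpha$, because $\operatorname{Var}\xi_i\le C\mu/L$. Apply Lemma 4.1 with $t=2\alpha$, $R=R'=0$ and an arbitrary $\eta>0$.

Start from $y=AX/L$, for which

$$z_i=(GX)_i=\xi_i+\sum_{j\text{ near }i}G_{ij}X_j.$$

Then $\|z\|_\infty\le2\alpha+2$, and $|z_i-X_i|\le\eta$ at every $i\in U$ that is not a defect. Add $\sum(X_k-z_k)y^k$, summed over the defects $k\in U$. By (C1)–(C3) and (12), the corrected vectors whp satisfy

$$|z_i-X_i|\le2\eta\quad(i\in U),\qquad\|z\|_\infty\le K_0,\qquad\|y\|\le K_0\sqrt{s/L},$$

with a constant $K_0\ge1$ that does not depend on $\eta$.

Put $\Psi(u)=K_0\|u_{U^c}\|_1+K_0\|u\|_A$. Since $\langle z,u\rangle=\langle y,Au\rangle$, the variable

$$Z=\sup_{\|u\|_1\le1}\Big(\sum_{i\in U}X_iu_i-\Psi(u)\Big)\in[0,1]$$

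is whp at most $2\eta$. As $\eta$ was arbitrary, $\mathbb EZ\to0$.

Given $U$, the signs $X_i$ are independent and uniform, and $\Psi$ is fixed. Lemma A.1 yields

$$\mathbb E\sup_{\|u\|_1\le1}\Big(\sum_{i\in U}X_i|u_i|-\Psi(u)\Big)\le\mathbb EZ\to0.$$

This supremum is nonnegative, so it is whp at most $1/2$. By homogeneity, for all $u$,

$$\|u_S\|_1-\|u_{U\setminus S}\|_1-\Psi(u)\le\tfrac12\|u\|_1.$$

The claim follows with $K_1=2K_0+2$. □

### 4.3 The Certificate

**Proposition 4.3.** *Let $\Lambda>H(g)$. There is $\varepsilon_0>0$ with the following property. For every $\eta_0>0$ there is a constant $C_0$ such that whp some $z=A^\top y$ satisfies*

$$|z_i|\le\eta_0\quad(i\in S),\qquad\varepsilon_0\le z_i\le C_0\quad(i\notin S),\qquad\|y\|\le C_0\sqrt{s/L}.$$

*Proof. Weights.* Fix $\Lambda'\in(H(g),\Lambda)$. By Riemann integrability and (4), there is a continuous, compactly supported $h\ge g$ with $H(h)<\Lambda'$. Take $\tau$ from Proposition 3.3 and set

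$$a=\sqrt\tau,\qquad c_r=\frac1{1+\mathcal R(h\tau)(\theta_r,t_r)},\qquad q_i=\frac{a_i}L\sum_{r\ni i}c_r,\qquad\Gamma_{ij}=\frac{a_j}{Lq_i}\sum_{r\ni i,j}c_r.$$

The numbers $a_i$, $c_r$ and $q_i$ are bounded above and away from zero, and $\Gamma_{ii}=1$. By (7), weak convergence and equicontinuity, we have uniformly in $i$

$$\frac1L\sum_{r\ni i}c_r=\frac1{\Lambda'\tau_i}+o(1),\qquad q_i=\frac1{\Lambda'a_i}+o(1).\tag{13}$$

Let $X=1_S$. A pixel far from $i$ lies on at most one ray through $i$. Hence Lemma 3.1 and (13) give

$$\operatorname{Var}\xi_i\le\frac1{L^2q_i^2}\sum_{r\ni i}c_r^2\sum_{j\in r}\rho_j\tau_j\le\frac{w\mu}{Lq_i^2}\Big(\frac1L\sum_{r\ni i}c_r+o(1)\Big)=\frac{\Lambda'/\Lambda+o(1)}{2\log N}.$$

So (9) holds with $\alpha=\sqrt{\Lambda'/\Lambda}<1$. This is where the threshold enters.

*Parameters.* If $j\ne i$ is near $i$, then $a_j/a_i=1+o(1)$, and at least half of the rays through $i$ miss $j$. We can therefore fix $\varepsilon>0$ such that $t:=1-4\varepsilon>\alpha$ and

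$$\Gamma_{ij}\le1-4\varepsilon\qquad\text{for all near pixels }j\ne i.$$

By (G1), fix $R$ such that $\Gamma_{ij}\le\varepsilon/2$ whenever $\|i-j\|>R$. Let $0<\eta\le\varepsilon$, and define defects with these values of $t$, $\eta$ and $R$.

*The uncorrected certificate.* By (13) and Lemma 3.2, there is $\beta$ with entries $O(1/L)$ and $|(A^\top\beta)_i/q_i-1|\le\eta/2$. Put

$$y_r=\beta_r-\frac{c_r}L\sum_{j\in r}a_j(X_j-\rho_j).$$

Since $\sum_{j\text{ near }i}\rho_j=o(1)$, the vector $z=A^\top y$ satisfies

$$\Big|\frac{z_i}{q_i}-\Big(1-\xi_i-\sum_{j\in S\text{ near }i}\Gamma_{ij}\Big)\Big|\le\eta.$$

We work on the event of Lemma 4.1, with $R'\ge R$ to be chosen below. Parts (a) and (b) bound $\|z\|_\infty$ by a constant that does not depend on $R'$. If $i\in S$ is not a defect, then $|z_i|\le2\eta q_i$.

Now let $i\notin S$ be at distance greater than $R$ from all defects. There are two cases.

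- No particle lies within distance $R$ of $i$. At most two particles are near $i$, so $z_i/q_i\ge1-t-\varepsilon-\eta\ge2\varepsilon$.
- A particle $j$ lies within distance $R$ of $i$. Since $j$ is not a defect, it is the only particle near $i$. Since $i$ is not a defect, $|\xi_i|\le\eta$. So $z_i/q_i\ge4\varepsilon-2\eta\ge2\varepsilon$.

*First correction.* Subtract $\sum z_ky^k$, summed over the defects $k\in S$. By (C2), we now have $|z_i|\le2\eta q_i+o(1)$ on all of $S$. By (C3) and (G1), we can fix $R'$ so large that $z_i\ge\varepsilon q_i$ still holds at every $i\notin S$ farther than $R'$ from all defects. The vector $z$ remains bounded.

*Second correction.* Let $B$ consist of the pixels outside $S$ within distance $R'$ of a defect. By Lemma 4.1(c), it has $O(1)$ points on each star. Add $C'\sum_{k\in B}y^k$ with a large constant $C'$. By (11), this decreases no entry of $z$ and raises the entries in $B$ above $\varepsilon q_i$. By (C2), the entries in $S$ change by $O(1/L)$.

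Let $\varepsilon_0$ be a constant positive lower bound for the numbers $\varepsilon q_i$, and choose $\eta$ small in terms of $\eta_0$. The upper bounds on $z$ and $\|y\|$ follow from (C1) and (12). □

*Proof of Theorem 2.2(a).* Apply Proposition 4.3 with $\eta_0=\varepsilon_0/(2K_1)$. Let $u=x-\hat x$, so that $u=x$ off $S$. Then

$$C_0\|u\|_A\ge\langle z,u\rangle\ge\varepsilon_0\|(u_{S^c})_+\|_1-C_0\|x_-\|_1-\eta_0\|u\|_1.$$

Consequently

$$K_1\|u_{S^c}\|_1\le\tfrac12\|u\|_1+C\big(\|x_-\|_1+\|u\|_A\big),$$

and Proposition 4.2 gives (5).

If $Ax=A\hat x$, summing over one view gives $\sum_ix_i=\|\hat x\|_1$. Hence

$$\|x\|_1=\|\hat x\|_1+2\|x_-\|_1\ge\|\hat x\|_1+\frac2{C_*}\|x-\hat x\|_1.$$

Together with (5), this proves both uniqueness statements. □

## 5 Primal Perturbations below the Threshold

We remove mass from the particles and spread it over other pixels. Each pixel receives mass in proportion to an approximate likelihood ratio for the hypothesis that it holds a particle, given the ray sums. Truncating this ratio follows the soft covering argument of information theory [10]. The capped weights in (14) are similar in spirit to the leverage score reweighting of [2].

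*Proof of Theorem 2.2(b). Weights.* By inner approximation, there are a finite union of open discs $\Omega$ and a number $\gamma\in(0,1/8)$ with

$$\int_\Omega g-\frac\Lambda{1-4\gamma}\operatorname{Fav}(\Omega)>\Delta.$$

Put $\kappa=2(1-4\gamma)\log N$. Brouwer's theorem gives $\tau\in[0,1]^n$ with

$$\tau_i=\min\Big\{1,\ \kappa\Big(\sum_{r\ni i}B_r^{-1}\Big)^{-1}\Big\},\qquad B_r=1+\sigma_r^2,\qquad\sigma_r^2=\sum_{j\in r}\rho_j\tau_j.\tag{14}$$

Let $J$ be the set of pixels with $i/N\in\Omega$ and $\tau_i<1$. Then

$$\kappa\sum_{i\in J}\rho_i=\sum_r\frac1{B_r}\sum_{i\in r\cap J}\rho_i\tau_i\le\#\{r:r\cap J\ne\emptyset\}\le\frac{LN}w\big(\operatorname{Fav}(\Omega)+o(1)\big).$$

It follows that

$$\liminf_{N\to\infty}\ \frac1s\sum_{i:\,\tau_i=1}\rho_i>\Delta.$$

So whp at least $\Delta s$ particles have $\tau_i=1$.

*The competing image.* Put $X=1_S$, $a_i=\sqrt{\tau_i}$ and $Y_r=\sum_{j\in r}a_j(X_j-\rho_j)$. For $i\in r$, let $Y_{r,i}$ be the same sum restricted to pixels far from $i$. Let $\tilde Y_{r,i}$ be $Y_{r,i}1_{\{|Y_{r,i}|\le\gamma B_r/2\}}$ minus its mean. We have

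$$\mathbb EY_{r,i}^4\le3\sigma_r^4+\sigma_r^2\le3B_r^2,\qquad\mathbb E(Y_r-Y_{r,i})^2=o(1).$$

The first bound gives $\mathbb E(\tilde Y_{r,i}-Y_{r,i})^2\le12/\gamma^2$. Hence, uniformly in $r$ and $i$,

$$\mathbb E(\tilde Y_{r,i}-Y_r)^2\le C.\tag{15}$$

Set $\zeta_{r,i}=a_i\tilde Y_{r,i}/B_r$. For fixed $i$, these variables are independent by (G2). They are centred, and by (14) they satisfy

$$|\zeta_{r,i}|\le\gamma,\qquad\sum_{r\ni i}\mathbb E\zeta_{r,i}^2\le\tau_i\sum_{r\ni i}B_r^{-1}\le\kappa.\tag{16}$$

Define

$$W_i=\prod_{r\ni i}(1+\zeta_{r,i}),\qquad v_i=a_i\rho_iW_i1_{\{W_i\le N^{1-\gamma}\}},\qquad x_i=(1-a_i)X_i+v_i.$$

Then $x\ge0$ and $v_i\le N^{-\gamma+o(1)}$. In particular $x_i=o(1)$ at every particle with $\tau_i=1$. It remains to prove (6).

*The conditional mean of a ray sum.* Fix a ray $r$, and let $\mathcal F_r$ be generated by $(X_j)_{j\in r}$. For $i\in r$, the variable $\zeta_{r,i}$ is $\mathcal F_r$-measurable, while the other factors of $W_i$ are independent of $\mathcal F_r$. Hence

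$$\mathbb E[W_i\mid\mathcal F_r]=1+\zeta_{r,i}.$$

For $|\zeta|\le\gamma$, Taylor's formula gives

$$(1+\zeta)^{1+\gamma}\le1+(1+\gamma)\zeta+\frac{\gamma(1+\gamma)}{2(1-\gamma)}\zeta^2.$$

Combining this with (16) and $(1+\gamma)(1-4\gamma)\le(1-\gamma)(1-2\gamma)$, we get $\mathbb E[W_i^{1+\gamma}\mid\mathcal F_r]\le4N^{\gamma(1-2\gamma)}$. Therefore

$$\mathbb E\big[W_i1_{\{W_i>N^{1-\gamma}\}}\mid\mathcal F_r\big]\le4N^{-\gamma^2}.$$

Since $\sum_{i\in r}\rho_i\le N^{o(1)}$, it follows that

$$\mathbb E[(Av)_r\mid\mathcal F_r]=\sum_{i\in r}a_i\rho_i+\sum_{i\in r}\frac{\rho_i\tau_i}{B_r}\tilde Y_{r,i}+o(1),$$

with a uniform error term. The coefficients $\rho_i\tau_i/B_r$ sum to $1-1/B_r$. Thus

$$\mathbb E[(Av)_r\mid\mathcal F_r]-\sum_{j\in r}a_jX_j=\sum_{i\in r}\frac{\rho_i\tau_i}{B_r}(\tilde Y_{r,i}-Y_r)-\frac{Y_r}{B_r}+o(1).\tag{17}$$

By (15) and $\mathbb EY_r^2\le B_r$, the right side has bounded second moment.

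*The conditional variance.* For $j\notin r$ and $i\in r$, the variable $X_j$ enters $v_i$ only if $i$ lies in the star of $j$. By (G2), this holds for at most $N^{o(1)}$ pixels $i\in r$. Lemma A.2, applied conditionally on $\mathcal F_r$, gives

$$\mathbb E\operatorname{Var}\big((Av)_r\mid\mathcal F_r\big)\le N^{o(1)}\sum_{i\in r}\mathbb Ev_i^2\le N^{-\gamma+o(1)}\sum_{i\in r}\rho_i=o(1).\tag{18}$$

Now $(A(x-1_S))_r=(Av)_r-\sum_{j\in r}a_jX_j$. By (17) and (18),

$$\mathbb E\|A(x-1_S)\|^2=O(LN),$$

and Markov's inequality yields (6).

Finally, take $K_N=\mu^{1/4}$ and $\hat x=1_S$. The left side of (5) is at least $\Delta s/2$, while the right side is at most $C_*s\mu^{-1/4}=o(s)$. □

## 6 Consequences

### 6.1 Block Sparse Kaczmarz

Let $A_{(\ell)}$ and $b_{(\ell)}$ be the rows and the data of view $\ell$. Put $\nu_\ell=\|A_{(\ell)}\|^2=O(N)$, and let $\mathcal S_\lambda$ denote soft shrinkage. With views as blocks, the method of [19] starts from $z^{(0)}=x^{(0)}=0$. At each step it draws $\ell$ uniformly and sets

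$$z^{(k+1)}=z^{(k)}-\nu_\ell^{-1}A_{(\ell)}^\top\big(A_{(\ell)}x^{(k)}-b_{(\ell)}\big),\qquad x^{(k+1)}=\mathcal S_\lambda(z^{(k+1)}).$$

**Corollary 6.1.** *Suppose that Assumption 2.1 holds and $\Lambda>H(g)$. Whp the following is true for every $\hat x\in[0,1]^n$ supported in $S$ and every $\lambda\ge C_*$. The solution of (2) with $b=A\hat x$ is $\hat x$, and*

$$\mathbb E\|x^{(k)}-\hat x\|^2\le C\lambda^2s\,\frac Nk,\qquad k\ge1,$$

*where the expectation is over the choice of views.*

*Proof.* Let $u=x-\hat x$. Since $|\sum_iu_i|\le\sqrt m\,\|Au\|/L\le\|u\|_A$, inequality (5) gives

$$f(x)-f(\hat x)\ge\lambda\big(2\|x_-\|_1-\|u\|_A\big)-\|u\|_1\ge-2\lambda\|u\|_A.$$

So $\hat x$ minimizes $f(x)+2\lambda\sqrt{s/L}\,\|Ax-b\|$. Hence it solves (2), and $A^\top\hat y\in\partial f(\hat x)$ for some $\hat y$ with $\|\hat y\|\le2\lambda\sqrt{s/L}$. This $\hat y$ minimizes the dual function $\psi(y)=f^*(A^\top y)-\langle b,y\rangle$.

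By [19, Prop. 5.1], $z^{(k)}=A^\top y^{(k)}$, where $y^{(k)}$ is generated by block coordinate descent on $\psi$ from $y^{(0)}=0$. We use the potential from [18],

$$V(y)=\tfrac12\sum_\ell\nu_\ell\|y_{(\ell)}-\hat y_{(\ell)}\|^2+\psi(y)-\psi(\hat y).$$

By the descent lemma, a step in block $\ell$ changes $V$ by at most $-\langle\nabla_{(\ell)}\psi(y),y_{(\ell)}-\hat y_{(\ell)}\rangle$. By convexity, its expected decrease is at least $(\psi(y)-\psi(\hat y))/L$. Since $\psi(y^{(k)})$ is nonincreasing,

$$\mathbb E\psi(y^{(k)})-\psi(\hat y)\le LV(0)/k.$$

Here $V(0)\le CN\|\hat y\|^2+f(\hat x)\le C\lambda^2sN/L$. Strong convexity of $f$ gives $\psi(y^{(k)})-\psi(\hat y)\ge\frac12\|x^{(k)}-\hat x\|^2$, which completes the proof. □

In particular, one value of $\lambda$ works for all large $N$.

### 6.2 Comparison to the Gaussian Threshold

Let the views be equiangular, so that $\omega$ is uniform. Suppose that the object fills a convex region $\Omega_0$. It is crossed by $m_0\sim LN\operatorname{Fav}(\Omega_0)/w$ rays, and the threshold of Theorem 2.2 reads

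$$m_0\sim\chi\cdot2s\log(n/s),\qquad\chi=H(g)\operatorname{Fav}(\Omega_0)\ge1.$$

The factor $\chi$ is the price of tomographic sampling relative to Gaussian sampling.

**Proposition 6.2.** *Let $\omega$ be uniform and let $g$ be radially symmetric about a point. With $D_R$ the disc of radius $R$ about that point,*

$$H(g)=\sup_{R>0}\frac1{2R}\int_{D_R}g.$$

*Proof.* Given $\Omega$, let $\phi$ be the rotational average of $1_\Omega$. Its superlevel sets $\Omega_t=\{\phi>t\}$ are open and rotation invariant. The supremum of $\phi$ on a line is at most the fraction of rotated copies of $\Omega$ that meet this line. Integrating over lines gives the first of the relations

$$\int_0^1\operatorname{Fav}(\Omega_t)\,dt\le\operatorname{Fav}(\Omega),\qquad\int_0^1\!\int_{\Omega_t}g\,dt=\int_\Omega g.$$

The second follows from the symmetry of $g$. So rotation invariant sets suffice in (3). Each such set has the same shadows as the smallest centred open disc containing it. □

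**Disc.** For the uniform density on a disc, the supremum is attained by the whole disc, so $\chi=1$. Deterministic projections then match Gaussian measurements to first order. This agrees with the observations of [11], although those concern fan beams and another sampling regime.

**Square.** For the uniform density on the unit square, let $\Omega$ be the square with its corners rounded at radius $1/(2+\sqrt\pi)$. This is its Cheeger set [13], whose ratio of area to perimeter is $1/(2+\sqrt\pi)$. For a convex set, $\operatorname{Fav}$ is the perimeter divided by $\pi$. Hence

$$\chi\ge\frac4{2+\sqrt\pi}>1.06.$$

**Cluster.** Spread half of the mass uniformly over $D_R$ and the other half over $D_{\varepsilon R}$. Then $\chi\ge1/(2\varepsilon)$. So images with the same sparsity and the same outline can need arbitrarily different numbers of views.

## 7 Conclusion and Further Work

Under Assumption 2.1, stable $\ell_1$ recovery of a random nonnegative image sets in at

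$$L\sim2wH(g)\,\frac{s\log N}N$$

parallel views. The spatial distribution of the image and the distribution of the angles enter only through the isoperimetric constant (3). Above this threshold, the Randomized Block Sparse Kaczmarz method with large enough $\lambda$ reconstructs the image itself.

Our proofs do not cover fan beams, weighted ray models, or numbers of views that grow like a power of $N$. It also remains open whether exact data can determine the image, necessarily unstably, somewhat below the threshold.

## A Mathematical Background

We use Bernstein's inequality in the following form [7]. If $Z_j$ are independent and centred, with $|Z_j|\le M$ and $\sum_j\operatorname{Var}Z_j\le V$, then for $u>0$

$$\mathbb P\Big(\sum_jZ_j>u\Big)\le\exp\Big(-\frac{u^2}{2V+2Mu/3}\Big).$$

### A.1 Contraction Principle

**Lemma A.1** (cf. [14, Thm. 4.12]). *Let $\mathcal U$ be a bounded set of vectors, $\Psi$ a bounded function on it, and $\epsilon_i$ independent uniform signs. Then*

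$$\mathbb E\sup_{u\in\mathcal U}\Big(\sum_i\epsilon_i|u_i|-\Psi(u)\Big)\le\mathbb E\sup_{u\in\mathcal U}\Big(\sum_i\epsilon_iu_i-\Psi(u)\Big),$$

*where the sums run over any fixed set of coordinates.*

*Proof.* We replace one coordinate at a time. Condition on the other signs and collect the other terms in $F(u)$. Then

$$\sup(F+|u_i|)+\sup(F-|u_i|)\le\sup_{u,u'}\big(F(u)+F(u')+|u_i-u_i'|\big)=\sup(F+u_i)+\sup(F-u_i).$$

Dividing by two gives the required comparison. □

### A.2 Variance under Limited Overlap

**Lemma A.2** (cf. [17]). *Let $F_i$ be square integrable functions of finitely many independent variables, each of which enters at most $k$ of the functions. Then $\operatorname{Var}\sum_iF_i\le k\sum_i\operatorname{Var}F_i$.*

*Proof.* In Hoeffding's orthogonal decomposition, the component belonging to a given nonempty set of variables vanishes for all but at most $k$ of the $F_i$. Apply the Cauchy–Schwarz inequality to each component and sum. □
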